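\documentclass[10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{A Short Proof of the Deviation Bound for Federated Learning with Device Sampling and Data Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FedL) at the network edge can train on a sample of the devices, while the others offload data to them. The main theorem of Wang, Morabito, Hosseinalipour, Chiang, and Brinton bounds the distance between the resulting model and centralized gradient descent by a sampling term plus an exponentially growing dissimilarity term. Starting from the same recursion for the aggregate as their proof, we derive the theorem from one identity and the nonexpansiveness of a gradient step. The exponential term turns out to be unnecessary. That recursion is not exact for the weighted average of the local models, however, and a two-device example shows that the inequality as printed can fail for this average. A short induction proves it for the average, with the same constants, once the instantaneous dissimilarity is replaced by a running maximum. Both proofs are self-contained and allow the datasets to grow at every step.
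\end{abstract}

\section{Introduction}
\noindent Phones, vehicles, and sensors collect more data than can conveniently be moved to a server. Federated learning (FedL)~\cite{mcmahan} therefore has the devices take gradient steps on their own data, and averages their models every $\tau$ steps. Wang \emph{et al.}~\cite{source,conf} study a version in which only a sampled set $\cS$ of devices trains, and the remaining devices send data to $\cS$ over device-to-device (D2D) links.

Their analysis rests on a comparison between the aggregate $w_\cS(t)$ and a centralized model $v(t)$ trained on all the data. With time counted from the last aggregation, \cite[Theorem~1]{source} states that, for convex $\beta$-smooth losses and step size $\eta\le 1/\beta$,
\begin{equation}\label{eq:main}
\|w_\cS(t)-v(t)\|\le\frac1\beta\sum_{y=1}^{t}\Big((2^{y-1}-1)\,\delta_\cS(y)+\|\zeta_y\|\Big).
\end{equation}
Here $\zeta_y$ is the gradient error that sampling causes in step $y$, and $\delta_\cS(y)$ bounds the dissimilarity of the sampled devices' gradients at the point $w_\cS(y)$.

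The aggregate is described in two ways in~\cite{source}. The proof of~\eqref{eq:main} starts from a \emph{recursion}, in which $w_\cS$ takes centralized gradient steps perturbed by $\zeta_y$. The system model uses a \emph{weighted average} of the local models. The two differ in general, so we give a short proof for each.

\subsection{Related Work}
\textbf{Comparison with centralized learning.}
The auxiliary model $v(t)$ comes from Shiqiang Wang \emph{et al.}~\cite{adaptive}, who treat fixed datasets, full participation, and dissimilarity bounds valid at every point. Their Lemma~3 gives an exponential bound on the distance from each local model to $v(t)$. The only earlier derivation of~\eqref{eq:main} that we know is that of~\cite{source,conf}. It expands the global gradient over the devices, passes through four inequalities involving nested weighted sums, and imports that lemma. Our proof from the same recursion needs neither the expansion nor any estimate on individual devices.

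\textbf{Nonexpansive steps and local drift.}
Our one tool is classical. The gradient of a smooth convex function is co-coercive~\cite{bh}, \cite[Theorem~2.1.5]{nesterov}, so a gradient step does not increase distances. Adding up perturbations along such steps is the stability argument of Hardt, Recht, and Singer~\cite{hrs}, and the same tool has been used in FedL, e.g., in~\cite{mitra,sun}. Theorem~\ref{thm:rec} is an application of that argument. Measuring local models against their virtual average is also standard~\cite{stich}. Closest to Theorem~\ref{thm:avg} is the work of Patel \emph{et al.}~\cite{patel}, who control the mean-square drift by the largest dissimilarity along the averaged trajectory, for fixed objectives and equal weights. We use a maximum of the same kind, but with first moments, as~\eqref{eq:main} requires, and with changing data and weights.

\subsection{Motivating Toy Example}\label{sec:toy}
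Take two devices with fixed datasets of equal size, and sample both, so that $\zeta_y=0$. Let their scalar losses be $w^2/2$ and $(w+1)^2/4$ on $[-11,11]$, continued along their tangents outside. These are convex, Lipschitz, and $1$-smooth. With $\eta=\beta=1$, $\tau\ge3$, and starting point $11$, the models evolve as follows.
\[
\begin{array}{c|cccc}
t & \text{device 1} & \text{device 2} & \text{average} & v(t)\\ \hline
1 & 0 & 5 & 5/2 & 5/2\\
2 & 0 & 2 & 1 & 3/8
\end{array}
\]
Since $\zeta_y=0$, the recursion reproduces $v(t)$, but the average does not. Moreover, both losses have derivative $1$ at the average $w_\cS(2)=1$, so $\delta_\cS(2)=0$ is admissible. For the average, \eqref{eq:main} at $t=2$ would then read $5/8\le0$.

The cause is that the devices drifted apart at an earlier point, where their gradients differed. A valid bound for the average has to account for earlier dissimilarities.

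\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We set out the model of~\cite{source}, separating its two descriptions of the aggregate (Sec.~\ref{sec:model}).
\item For the recursion, we prove~\eqref{eq:main} with no further hypothesis, and remove its exponential term (Theorem~\ref{thm:rec} in Sec.~\ref{sec:bound}).
\item For the weighted average, where~\eqref{eq:main} is false as printed, we prove it with a running maximum in place of $\delta_\cS(y)$ (Theorem~\ref{thm:avg} in Sec.~\ref{sec:bound}). This gives~\eqref{eq:main} verbatim under conditions weaker than those of the lemma imported in~\cite{source} (Corollary~\ref{cor}).
\end{itemize}

\section{System Model}\label{sec:model}
\noindent We recall the device model (Sec.~\ref{ss:dev}) and the learning model (Sec.~\ref{ss:ml}). The bound concerns a single aggregation period, so we shift time to make this period $t=1,\dots,\tau$. Our $t$ is $t-(k-1)\tau$ in~\cite{source}, and our $v$ is its $\mathbf v_k$. Values at $t=\tau$ are taken before the next synchronization. Norms are Euclidean.

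\subsection{Edge Device Model}\label{ss:dev}
Let $\cN$ be a finite set of devices and $\cS\subseteq\cN$ a nonempty sample. At time $t$, device $i$ holds a dataset $\cD_i(t)$ of size $D_i(t)>0$. As in~\cite{source}, sampled devices keep what they receive:
\begin{equation}\label{eq:grow}
D_i(t)\ge D_i(t-1),\qquad i\in\cS.
\end{equation}
The offloading is otherwise arbitrary. We write $\cD_\cS(t)$ and $\cD_\cN(t)$ for the multiset unions over $\cS$ and $\cN$, and $D_\cS(t)=\sum_{i\in\cS}D_i(t)$.

\subsection{Distributed Learning Model}\label{ss:ml}
Let $F(w|\cD)$ be the mean loss of $w\in\mathbb R^p$ on $\cD$. For a device $j$, or for $j\in\{\cS,\cN\}$, the gradient step at time $y$ is
\[
T_j^y(w)=w-\eta\nabla F(w|\cD_j(y)).
\]
Since losses are means, $D_\cS(y)\,T_\cS^y=\sum_{i\in\cS}D_i(y)\,T_i^y$. All models start the period at a common point, $w_i(0)=w_\cS(0)=v(0)$. The local and centralized models follow
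\[
w_i(y)=T_i^y(w_i(y-1)),\qquad v(y)=T_\cN^y(v(y-1)).
\]

\textbf{Recursion.} Appendix~A of~\cite{source} takes the aggregate to satisfy
\begin{equation}\label{eq:rec}
w_\cS(y)=T_\cN^y(w_\cS(y-1))-\eta\,\zeta_y,
\end{equation}
where $\zeta_y$ is the sampling error of Definition~\ref{def:zeta}.

\textbf{Weighted average.} Sec.~II-C of~\cite{source} weights each local model by the amount of data it has processed in the period:
\begin{equation}\label{eq:avg}
w_\cS(y)=\frac{\sum_{i\in\cS}\Delta_i(y)\,w_i(y)}{\sum_{i\in\cS}\Delta_i(y)},\quad
\Delta_i(y)=\sum_{r=1}^{y}D_i(r).
\end{equation}

\section{Deriving the Deviation Bound}\label{sec:bound}
\noindent We first define the terms of~\eqref{eq:main} (Sec.~\ref{ss:def}). We then treat the recursion (Sec.~\ref{ss:rec}) and the weighted average (Sec.~\ref{ss:avg}).

\subsection{Definitions and Assumptions}\label{ss:def}
\begin{definition}[Sampling error]\label{def:zeta}
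The error in step $y$ is
\[
\zeta_y=\nabla F(w_\cS(y-1)|\cD_\cS(y))-\nabla F(w_\cS(y-1)|\cD_\cN(y)).
\]
\end{definition}
This is $\zeta(\mathbf w_\cS(y-1))$ of~\cite{source}, evaluated on the datasets that step $y$ uses. Definition~1 of~\cite{source}, read literally, uses those of time $y-1$. Theorem~\ref{thm:rec} covers both readings, because its proof allows arbitrary vectors $\zeta_y$. For the average, time $y$ is the appropriate choice: the deviation after one step is exactly $\eta\|\zeta_1\|$.

\begin{definition}[Instantaneous dissimilarity]\label{def:delta}
For $i\in\cS$, let $\delta_i(y)$ be any number with
\[
\|\nabla F(w_\cS(y)|\cD_i(y))-\nabla F(w_\cS(y)|\cD_\cS(y))\|\le\delta_i(y),
\]
and put $\delta_\cS(y)=\sum_{i\in\cS}D_i(y)\delta_i(y)/D_\cS(y)$.
\end{definition}
This is Definition~2 of~\cite{source} after substituting for $\zeta$.

\begin{assumption}\label{as}
Every loss $F(\cdot|\cD_i(y))$ is convex and has a $\beta$-Lipschitz gradient, and $0<\eta\le1/\beta$.
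\end{assumption}
The losses on $\cD_\cS(y)$ and $\cD_\cN(y)$ inherit both properties by averaging. We do not need the further assumption of~\cite{source} that the losses themselves are Lipschitz. Assumption~\ref{as} enters through the following classical fact.

\begin{lemma}[Nonexpansiveness of a gradient step]\label{lem}
Let $T$ be any of the maps $T_j^y$. For all $a,a'\in\mathbb R^p$ and $0\le\theta\le1/2$,
\[
\|T(a)-T(a')-\theta(a-a')\|\le(1-\theta)\|a-a'\|.
\]
In particular, $\|T(a)-T(a')\|\le\|a-a'\|$.
\end{lemma}
\begin{proof}
The textbook argument is recalled in Appendix~\ref{app:lem}.
\end{proof}

\subsection{Upper Bound for the Recursion}\label{ss:rec}
\begin{theorem}[Deviation of sampled FedL from centralized learning]\label{thm:rec}
Under Assumption~\ref{as}, let $w_\cS$ satisfy~\eqref{eq:rec}. Then, for $1\le t\le\tau$,
\begin{equation}\label{eq:strong}
\|w_\cS(t)-v(t)\|\le\eta\sum_{y=1}^t\|\zeta_y\|.
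\end{equation}
In particular, \eqref{eq:main} holds.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:rec}.
\end{proof}

Fixed linear losses attain equality in~\eqref{eq:strong}. Convexity, which is already a hypothesis in~\cite{source}, cannot be dropped even from~\eqref{eq:main}. To see this, take two devices of equal size whose loss derivatives on $[0,3]$ are $-w-1$ and $-w+1$. Sample only the first, and start from $0$ with $\eta=\beta=1$. Then $\delta_\cS=0$ is admissible, $|\zeta_y|=1$, $v(2)=0$, and $w_\cS(2)=3$, whereas~\eqref{eq:main} would give the bound $2$.

\subsection{Upper Bound for the Weighted Average}\label{ss:avg}
In view of Sec.~\ref{sec:toy}, we keep track of the dissimilarities and weights seen so far in the period.

\begin{definition}[Running maximum of the dissimilarity]\label{def:bar}
For $i\in\cS$, let $d_i(s)$ be the norm of
\[
\nabla F(w_\cS(s-1)|\cD_i(s))-\nabla F(w_\cS(s-1)|\cD_\cS(s)),
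\]
and put
\[
\bar\delta_\cS(y)=\max_{1\le r,s\le y}\ \sum_{i\in\cS}\frac{D_i(r)}{D_\cS(r)}\,d_i(s).
\]
\end{definition}

\begin{theorem}[Deviation of the averaged local models from centralized learning]\label{thm:avg}
Under Assumption~\ref{as}, let $w_\cS$ be given by~\eqref{eq:avg}. Then, for $1\le t\le\tau$,
\[
\|w_\cS(t)-v(t)\|\le\eta\sum_{y=1}^{t}\Big((2^{y-1}-1)\,\bar\delta_\cS(y)+\|\zeta_y\|\Big).
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:avg}.
\end{proof}

\begin{corollary}[The original inequality for the average]\label{cor}
In the setting of Theorem~\ref{thm:avg}, inequality~\eqref{eq:main} holds as printed in each of the following cases:
\begin{enumerate}
\item[(i)] the datasets are fixed and $\delta_\cS$ is nondecreasing on $\{0,\dots,\tau\}$;
\item[(ii)] the offloading is arbitrary, and all $\delta_i(y)$ equal a common bound $\delta$ on the $d_i(s)$.
\end{enumerate}
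\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:cor}.
\end{proof}
Case (i) includes fixed datasets with constant bounds $\delta_i$, which is the setting of~\cite[Lemma~3]{adaptive}. It needs these bounds only along the trajectory of $w_\cS$, and it allows any sample $\cS$.

\section{Conclusion and Future Work}
\noindent The deviation bound of~\cite{source} follows from its recursion because perturbations of nonexpansive steps at most add up. For the weighted average, local drift contributes one more perturbation per step, and the factor $2^{y-1}-1$ arises from iterating $n\mapsto2n+1$. Some change to $\delta_\cS(y)$ is unavoidable there, but we do not claim that Definition~\ref{def:bar} is the smallest possible one. Finding the best replacement under changing weights is left open.

\appendices
\section{Proof of Lemma~\ref{lem}}\label{app:lem}
\noindent Let $F$ be the loss defining $T$, and put $x=a-a'$, $g=\nabla F(a)-\nabla F(a')$, and $c=a'+g/\beta$. Convexity at $a$ and smoothness at $a'$ give
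\begin{align*}
F(c)&\ge F(a)+\langle\nabla F(a),\,g/\beta-x\rangle,\\
F(c)&\le F(a')+\langle\nabla F(a'),\,g/\beta\rangle+\|g\|^2/(2\beta).
\end{align*}
Hence $F(a')-F(a)+\langle\nabla F(a),x\rangle\ge\|g\|^2/(2\beta)$. Adding the same inequality with $a$ and $a'$ exchanged yields $\langle g,x\rangle\ge\|g\|^2/\beta\ge\eta\|g\|^2$. Since $2(1-\theta)\ge1$,
\begin{align*}
&\|(1-\theta)x-\eta g\|^2-(1-\theta)^2\|x\|^2\\
&\qquad=\eta\big(\eta\|g\|^2-2(1-\theta)\langle g,x\rangle\big)\le0.
\end{align*}
This is the claim, as $T(a)-T(a')=x-\eta g$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rec}}\label{app:rec}
\noindent Subtracting the update of $v$ from~\eqref{eq:rec} gives
\[
w_\cS(y)-v(y)=T_\cN^y(w_\cS(y-1))-T_\cN^y(v(y-1))-\eta\zeta_y.
\]
Since $T_\cN^y$ is nonexpansive,
\[
\|w_\cS(y)-v(y)\|\le\|w_\cS(y-1)-v(y-1)\|+\eta\|\zeta_y\|.
\]
Summing over $y\le t$, with $w_\cS(0)=v(0)$, proves~\eqref{eq:strong}. Then~\eqref{eq:main} follows from $\eta\le1/\beta$ and $\delta_\cS(y)\ge0$. \hfill$\square$

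\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
\noindent Put $m(y)=w_\cS(y)-T_\cS^y(w_\cS(y-1))$. By Definition~\ref{def:zeta}, the average satisfies~\eqref{eq:rec} with $\eta\zeta_y$ replaced by $\eta\zeta_y-m(y)$. Appendix~\ref{app:rec} therefore gives
\[
\|w_\cS(t)-v(t)\|\le\sum_{y=1}^t\big(\|m(y)\|+\eta\|\zeta_y\|\big).
\]
It remains to show that $\|m(t)\|\le(2^{t-1}-1)\eta\bar\delta_\cS(t)$ for each $t$.

Fix $t$ and put $b=\eta\bar\delta_\cS(t)$. Sums over $i$ run over $\cS$. Measure a family of vectors $a=(a_i)_{i\in\cS}$ by
\[
\mu(a)=\max_{1\le r\le t}\sum_i\frac{D_i(r)}{D_\cS(r)}\|a_i\|.
\]
For a step $y\le t$, put $n=2^{y-1}-1$, $u=w_\cS(y-1)$, and
\begin{gather*}
x_i=w_i(y-1)-u,\qquad z_i=w_i(y)-T_i^y(u),\\
h_i=T_i^y(u)-T_\cS^y(u).
\end{gather*}
Then $\|z_i\|\le\|x_i\|$ by Lemma~\ref{lem}, and $\mu(h)\le b$ because $\|h_i\|=\eta d_i(y)$. Also $\sum_iD_i(y)h_i=0$, and by~\eqref{eq:avg}, $m(y)$ is the mean of the vectors $z_i+h_i$ with weights $\Delta_i(y)$. We claim that
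\begin{equation}\label{eq:claim}
\mu(x)\le nb\quad\Longrightarrow\quad\|m(y)\|\le nb.
\end{equation}
The claim finishes the proof by induction on $y$. Its hypothesis holds at $y=1$, where $x=0$. If it holds at step $y$, then the next deviations
\[
w_i(y)-w_\cS(y)=z_i+h_i-m(y)
\]
have $\mu$-value at most $nb+b+nb=(2^y-1)b$, which is the hypothesis at step $y+1$.

\textbf{Fixed weights.} If $y=1$, or if the dataset sizes are constant, then $\Delta_i(y)=yD_i(y)$. The $h_i$ have weighted mean zero, so $\|m(y)\|\le\mu(z)\le\mu(x)$, which gives~\eqref{eq:claim}.

\textbf{Changing weights.} For $y\ge2$ in general, write $\Delta_i=\Delta_i(y)$ and $\Delta_i'=\Delta_i(y-1)$, with sums $\Delta$ and $\Delta'$. We have $\sum_i(\Delta_i-\Delta_i')h_i=0$, and $\sum_i\Delta_i'x_i=0$ by~\eqref{eq:avg}. Thus
\[
\Delta\,m(y)=\sum_i\Big(\Delta_iz_i-\frac{\Delta_i'}{n}x_i\Big)+\sum_i\Delta_i'h_i.
\]
The number $\theta_i=\Delta_i'/(n\Delta_i)$ is at most $1/2$. For $y=2$ this is~\eqref{eq:grow}, and for $y\ge3$ it follows from $n\ge3$. Lemma~\ref{lem} gives $\|z_i-\theta_ix_i\|\le(1-\theta_i)\|x_i\|$, so
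\begin{align*}
\Delta\|m(y)\|&\le\sum_i\Big(\Delta_i-\frac{\Delta_i'}{n}\Big)\|x_i\|+\sum_i\Delta_i'\|h_i\|\\
&\le\Big(\Delta-\frac{\Delta'}{n}\Big)nb+\Delta'b=\Delta\,nb.
\end{align*}
The second inequality uses $\mu(x)\le nb$ and $\mu(h)\le b$. These apply because both sets of weights, $\Delta_i'$ and $\Delta_i-\Delta_i'/n=D_i(y)+(1-1/n)\Delta_i'$, are combinations of $D_i(1),\dots,D_i(y)$ with nonnegative coefficients independent of $i$. This proves~\eqref{eq:claim}. \hfill$\square$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
\noindent In case (i), $d_i(s)\le\delta_i(s-1)$ and the weights are constant, so $\bar\delta_\cS(y)\le\max_{0\le s<y}\delta_\cS(s)\le\delta_\cS(y)$. In case (ii), $\bar\delta_\cS(y)\le\delta=\delta_\cS(y)$. In both cases, Theorem~\ref{thm:avg} and $\eta\le1/\beta$ give~\eqref{eq:main}. \hfill$\square$

\begin{thebibliography}{11}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

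\bibitem{source} Su Wang, R.~Morabito, S.~Hosseinalipour, M.~Chiang, and C.~G. Brinton, ``Device sampling and resource optimization for federated learning in cooperative edge networks,'' arXiv:2311.04350, 2023.

\bibitem{conf} Su Wang, M.~Lee, S.~Hosseinalipour, R.~Morabito, M.~Chiang, and C.~G. Brinton, ``Device sampling for heterogeneous federated learning: Theory, algorithms, and implementation,'' in \emph{Proc. IEEE INFOCOM}, 2021, arXiv:2101.00787.

\bibitem{adaptive} Shiqiang Wang, T.~Tuor, T.~Salonidis, K.~K. Leung, C.~Makaya, T.~He, and K.~Chan, ``Adaptive federated learning in resource constrained edge computing systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~37, no.~6, 2019, arXiv:1804.05271.

\bibitem{bh} J.-B. Baillon and G.~Haddad, ``Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones,'' \emph{Israel J. Math.}, vol.~26, pp.~137--150, 1977.

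\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{hrs} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. ICML}, 2016, arXiv:1509.01240.

\bibitem{mitra} A.~Mitra, R.~Jaafar, G.~J. Pappas, and H.~Hassani, ``Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients,'' arXiv:2102.07053, 2021.

\bibitem{sun} Z.~Sun, X.~Niu, and E.~Wei, ``Understanding generalization of federated learning via stability: Heterogeneity matters,'' arXiv:2306.03824, 2023.

\bibitem{stich} S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019.

\bibitem{patel} K.~K. Patel, R.~Islamov, S.~U. Stich, A.~Lucchi, E.~Gorbunov, and L.~Wang, ``What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity,'' arXiv:2607.14731, 2026.
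\end{thebibliography}
\end{document}
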